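# POLICY IMPROVEMENT IN LINEAR-QUADRATIC DECISION PROCESSES WITH COMPACT ACTION SPACES

Claude

*Autonomous unpublished manuscript*

We study Howard's policy improvement routine, started from the zero policy, in deterministic discounted processes on cubes with an affine law of motion, a strictly concave quadratic reward and rational data. Three Borel improvements are always possible. We construct a process in which four improvements are impossible, however ties are broken. We then break ties lexicographically whenever this can be done, and show that every effectively $\Sigma^1_k$ set is encoded by the policy at step $k+2$ of some process in which all maxima are attained. The dimensions depend on the set. The number $k+2$ is best possible among processes whose returns do not depend on the remaining ties. In particular, under this rule the second policy is always Borel, the third need not be, and the stopping test at any step $n\ge4$ is $\Pi^1_{n-2}$-hard.

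**1. Introduction.** This paper concerns decision processes in which the state space $S$ and the action space $A$ are unit cubes and the next state $F(s,a)$ is an affine function of $(s,a)$. The reward $r$ is a concave quadratic, strictly concave in $a$, and the discount factor satisfies $0<\beta<1$. All data are rational. Such a linear regulator with bounded controls will be called an *LQ process*.

Any map $f:S\to A$ defines a stationary policy $f^\infty$. Since the motion is deterministic, its return $I(f^\infty)$ is defined whether or not $f$ is measurable. An *improvement* of $f$ is a map which chooses at each $s$ a maximizer of $r(s,a)+\beta I(f^\infty)(F(s,a))$. Howard's routine [10] forms successive improvements $f_1,f_2,\dots$ of an initial policy, which for us is $f_0=0$. We ask how long this can go on, and how complicated the $f_n$ can be.

Furukawa [6, Theorem 5.1] proved that, for compact action sets in Euclidean space, the routine can be continued forever with Borel policies and that the returns increase to the optimal return. He obtained the maximizers as lexicographic maxima. An LQ process satisfies all his hypotheses except Assumption (III), which requires the law of motion to be setwise continuous in the action. It also satisfies Maitra's conditions [15] for an optimal stationary policy, and without bounds on the controls the routine keeps a stabilizing linear policy linear (Hewer [9]). One might therefore expect linearity and concavity to make up for Assumption (III). We show that they do not, and measure the failure exactly.

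That improvement can meet measurability difficulties in general models was noted in [3] and [2]. Yu and Bertsekas [17] discuss the same difficulties for semicontinuous models and design an algorithm which avoids them. The closest example we know is that of Granzotto et al. [7]. It has nonlinear motion and a nonquadratic undiscounted cost, and one of the two choices at a tie leaves the next minimum unattained, while the other does not. Löfberg [14] proves that stability of linear model predictive control is undecidable, which concerns a different feedback and a different question. We have found no earlier example in which the routine fails on a linear-quadratic problem.

Several ideas are borrowed. Nested optimization is used to express quantifiers by Jeroslow [12], and to represent semialgebraic functions by Bolte et al. [4]. The simulation of machines by piecewise affine maps is classical [13], and an irrational rotation serves as a counter in [1]. Hanson [8] gives an explicit formula whose measurability is independent of ZFC. Our task is to obtain such behavior from a single concave problem and a constant initial policy, although every auxiliary control has a strictly convex cost.

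Section 3 shows that two lexicographic improvements can generate any rational piecewise affine feedback, continuous or not. Section 4 shows that three Borel improvements always exist, and gives a process in which four do not exist under any choice of maximizers. Sections 5 and 6 use the lexicographic rule. There we obtain every effectively $\Sigma^1_k$ set at step $k+2$, in a process where the routine reaches the optimal policy one step later, and we prove the matching upper bound. The examples exist for every rational $\beta\in(0,1)$, and their rewards can be taken strictly concave in $(s,a)$. We make no attempt to keep the dimensions small.

**2. Preliminaries.** Fix a rational $\beta\in(0,1)$. Affine maps and quadratics (polynomials of degree at most 2) always have rational coefficients. The constants $\gamma_i,\delta,\delta_j,C,W$ are positive rationals. We put $\sigma(x)=\min(1,\max(0,x))$, and write $1_E$ or $1[\cdots]$ for an indicator.

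We work with the *cost* $c=-r$ and the *loss* $J(f)=-I(f^\infty)$. Thus
$$J(f)(s)=\sum_{t\ge0}\beta^t c(s_t,f(s_t)),\qquad s_0=s,\quad s_{t+1}=F(s_t,f(s_t)),$$
and an improvement of $f$ selects minimizers of
$$Q_f(s,a)=c(s,a)+\beta J(f)(F(s,a)).$$
The optimal loss is $J^*$.

DEFINITION 2.1. A *run* is a finite or infinite sequence $f_0=0,f_1,\dots$ of successive improvements in which the lexicographically least minimizer is chosen at every state where there is one. A process is *regular up to step $n$* if every run $f_0,\dots,f_j$ with $j<n$ can be continued, and the losses $J(f_j)$, $j\le n$, do not depend on the run. It is *rigid up to step $n$* if least minimizers exist at all states in steps $1,\dots,n$, so that $f_1,\dots,f_n$ are unique. We omit "up to step $n$" when the property holds for all $n$.

For a compact set, the least element is the lexicographic maximum of [6, Definition 4.1] relative to the negative of the standard basis.

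We recall some descriptive set theory from [16]. Let $Z$ be a cube and $\mathcal N=\mathbb N^{\mathbb N}$. A subset of $Z\times\mathcal N$ is *effectively open* if it is the union of a recursively enumerable family of sets $(B\cap Z)\times[\tau]$. Here $B$ is a rational open box and $[\tau]$ is the set of extensions of a finite sequence $\tau$. The projections on $Z$ of complements of such sets are the $\Sigma^1_1$ sets. Complements of $\Sigma^1_k$ sets are $\Pi^1_k$, and projections of $\Pi^1_k$ sets along $\mathcal N$ are $\Sigma^1_{k+1}$, the same definitions being used on products with $\mathcal N$. These effective classes are closed under finite unions and intersections, and contain all sets defined by rational polynomial inequalities.

The ordinary projective classes are written $\mathbf\Sigma^1_k$ and $\mathbf\Delta^1_k$. We use the following standard facts.

- Every $\Pi^1_1$ subset of $Z\times\mathcal N$ contains a $\Pi^1_1$ set with the same projection and at most one point in each section (Novikov–Kondô–Addison).
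- $\mathbf\Delta^1_k$ is a $\sigma$-field, and $\mathbf\Delta^1_1$ is the Borel field. Some $\Sigma^1_k$ subset of $[0,1]$ is not in $\mathbf\Delta^1_k$.
- A map is $\mathbf\Delta^1_k$-measurable if and only if its graph is $\mathbf\Sigma^1_k$. Such maps are closed under composition.
- Analytic sets are universally measurable, and universally measurable maps are closed under composition [2, Chapter 7].

Our examples will have costs of the form
$$c(s,a)=\sum_i\gamma_i\,(a_i-f^*_i(s))^2,\qquad f^*:S\to A\ \text{affine}.\tag{2.1}$$
Then $J^*=0$, and $f^*$ gives the only optimal stationary policy.

LEMMA 2.1. *A cost of the form (2.1) can be replaced by a quadratic which is strictly convex in $(s,a)$, without changing $J(f)-J^*$ or the minimizers of $Q_f(s,\cdot)$ for any $f$.*

PROOF. Let $M$ be the linear part of $s\mapsto F(s,f^*(s))$. Its powers are bounded, because this map preserves a cube. Hence $\Lambda(s)=\sum_t\beta^t\|M^ts\|^2$ is the unique quadratic form with $\Lambda(s)-\beta\Lambda(Ms)=\|s\|^2$, and its coefficients are rational.

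Add $\varepsilon[\Lambda(s)-\beta\Lambda(F(s,a))]$ to the cost. This adds $\varepsilon\Lambda(s)$ to every loss and to every $Q_f(s,a)$. The second-degree part of (2.1) is nonnegative. On its null space the second-degree part of the bracket equals $\|s\|^2$, which is positive definite there. So the new cost is strictly convex for small rational $\varepsilon>0$. □

**3. The first two improvements.** We construct processes backwards. To obtain a prescribed policy at step $n+1$, we add controls whose cost at step $n$ makes that policy the best choice.

DEFINITION 3.1. An LQ process $P$, with states $z\in Z$, actions $a\in A$ and motion $F$, is *plain* if its cost is $c(a)=\sum_i\gamma_ia_i^2$. We allow $A$ to have dimension zero. An *extension* of $P$ is an LQ process with states $(z,u)$ and actions $(b,a)$, in which $z$ moves to $F(z,a)$ and the cost is
$$c(a)+\sum_j\delta_j(b_j-\kappa_j(z,u))^2,$$
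where the $\kappa_j$ are affine with values in $[0,1]$. We call $a$ the *$P$-component* of the action and the sum over $j$ its *surcharge*.

New action coordinates are always listed first. An extension of a plain extension of $P$ is an extension of $P$, and the surcharges add.

DEFINITION 3.2. Let $P$ be plain, $f:Z\to A$, and $g:Z\to\mathbb R$ bounded. The pair $(f,g)$ is *produced over $P$ at step $n$* if $P$ has an extension, regular up to step $n$, in which $f_n(z,u)$ has $P$-component $f(z)$ and surcharge $g(z)+\text{const}$. The constant must not depend on the state or the run. The pair is produced *rigidly* if the extension is rigid up to step $n$.

Let $P^+$ be the plain extension of $P$ which remembers one period. It has the same actions and cost, its states are $(z,\xi)$ with $\xi\in Z\times A$, and its motion is $(z,\xi)\mapsto(F(z,a),(z,a))$.

LEMMA 3.1. *Let $f:Z\to A$ and let $h:Z\times A\to\mathbb R$ be bounded. Suppose an extension of $P^+$ produces the pair $(f(z),\beta^{-1}h(\xi))$ at step $n$. Then its minimizers at step $n+1$ are exactly the actions with zero surcharge whose $P$-component minimizes*
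$$c(a)+h(z,a)+\beta V(F(z,a)).\tag{3.1}$$
*Here $V(z)=\sum_t\beta^t[c(f(z_t))+h(z_t,f(z_t))]$, the sum being taken along the trajectory of $f$ from $z$.*

PROOF. Under $f_n$ we have $\xi_{t+1}=(z_t,f(z_t))$. Hence $J(f_n)=\beta^{-1}h(\xi)+V(z)+\text{const}$. It follows that $Q_{f_n}$ is the sum of (3.1), the surcharge and a constant. The surcharge can be made zero, in exactly one way, independently of $a$. □

Call a function on a cube *elementary* if it is a finite sum $\sum_j\delta_j\varphi_j^2$, where the $\varphi_j$ are affine with values in $[0,1]$.

LEMMA 3.2. (a) *If $H=\sum_j\delta_j\ell_j^2$ plus a rational constant, with arbitrary affine $\ell_j$, then $H+C$ is elementary for all large $C$. This applies in particular to every strictly convex quadratic.*

(b) *If $g$ is elementary on $Z$, then $(0,g)$ is produced at step 0 over every plain process with state space $Z$.*

PROOF. For a rational $K>\max|\ell|$,
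$$\ell^2+K^2=2K^2\Big[\Big(\frac{K+\ell}{2K}\Big)^2+\Big(\frac{K-\ell}{2K}\Big)^2\Big],$$
and positive rational constants are elementary. A strictly convex quadratic takes the form in (a) on completing squares. For (b), add action coordinates $b_j$ with cost $\delta_j(b_j-\varphi_j(z))^2$ and no effect on the motion. □

LEMMA 3.3. *Let $P$ be plain and $g(z)=\sum_j\delta_j\sigma(\ell_j(z))^2$, with affine $\ell_j$. Then $(0,g)$ is produced over $P$ at step 1, and the minimizers at that step are unique.*

PROOF. Form a plain extension $P_1$ by adding action coordinates $b_j$ with cost $\delta_jb_j^2$ and no effect on the motion. Put
$$h(z,b,a)=\sum_j\delta_j(b_j-2\ell_j(z))^2+W\sum_i(1+a_i)^2+C,$$
with $C$ large enough to make $h$ elementary. Apply Lemma 3.2(b) over $P_1^+$, and then Lemma 3.1 to $P_1$ with $f=0$.

The iterates of $F(\cdot,0)$ are affine maps of a cube into itself, so they are uniformly Lipschitz. Hence $V$ has a Lipschitz constant independent of $W$ and $C$. Apart from terms depending only on $z$, (3.1) equals
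$$2\sum_j\delta_j(b_j-\ell_j(z))^2+\Big[c(a)+W\sum_i(1+a_i)^2+\beta V(F(z,a))\Big].$$
For large $W$ the bracket has its only minimum at $a=0$. The first sum has its only minimum at $b_j=\sigma(\ell_j(z))$. The resulting surcharge over $P$ is $g(z)$. □

DEFINITION 3.3. A map $f$ on a cube is *piecewise affine* if there are quadratics $p_1,\dots,p_l$ and affine maps $\ell_v$, $v\in\{0,1\}^l$, such that $f(z)=\ell_{v(z)}(z)$, where $v_j(z)=1[p_j(z)>0]$. A pattern $v$ is *compatible* with $z$ if $v_j=v_j(z)$ whenever $p_j(z)\ne0$.

**THEOREM 3.1.** *Let $P$ be plain, let $f:Z\to A$ be piecewise affine, and let $g=\sum_j\delta_j\varphi_j^2$ with piecewise affine $\varphi_j:Z\to[0,1]$. Then $(f,g)$ is rigidly produced over $P$ at step 2.*

PROOF. The $\varphi_j$ can be treated as further components of $f$, after adding action coordinates with weights $\delta_j$. So assume $g=0$.

Form $P_1$ by adding $N=2^l$ action coordinates $e=(e_v)$, with cost $\|e\|^2$ and no effect on the motion. List them so that patterns with more ones come earlier. Put
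$$H_v(z,a)=2c(a-\ell_v(z))-c(a)-\sum_jv_jp_j(z)+C\|z\|^2+C'.$$
The Hessian of $H_v$ in $a$ is that of $c$, so all the $H_v$ are strictly convex when $C$ is large. For large $C'$ they are then elementary, say $H_v=\sum_i\delta_{vi}\varphi_{vi}^2$. Define
$$\rho(e)=\sum_v\big[\sigma(\tfrac12+e_v)^2+\sigma(\tfrac32-e_v)^2\big]+\Big(\sum_ve_v-1\Big)^2+C'',$$
$$h(z,e,a)=\sum_{v,i}\delta_{vi}\,\sigma\big(\varphi_{vi}(z,a)-1+e_v\big)^2+W\rho(e).$$
By Lemma 3.2(a), for large $C''$ the function $h$ has the form required in Lemma 3.3. Apply that lemma over $P_1^+$, and then Lemma 3.1 to $P_1$ with the zero policy. Since $h(z,0,0)=W\rho(0)$, the function $V$ is constant. Thus step 2 minimizes
$$\|e\|^2+c(a)+h(z,e,a).\tag{3.2}$$

Let $\rho_0$ be the common value of $\rho$ at the standard basis vectors. Let $\eta$ be the $\ell^1$-distance from $e$ to a nearest vertex of the cube. The bracket in $\rho$ equals $1+(\frac12+\min(e_v,1-e_v))^2$, so
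$$\rho(e)-\rho_0\ge\eta+\Big(\sum_ve_v-1\Big)^2.$$
If that vertex is not a basis vector, the right side is at least $\eta+\max(0,1-\eta)^2\ge3/4$. In either case $\rho(e)-\rho_0$ is at least $1/(2N)$ times the $\ell^1$-distance from $e$ to the set of basis vectors. The other terms of (3.2) are Lipschitz in $e$, uniformly in $(z,a)$ and independently of $W$. For large $W$, therefore, $e$ is a basis vector at every minimizer.

At the basis vector with index $v$, (3.2) equals
$$2c(a-\ell_v(z))-\sum_jv_jp_j(z)$$
plus a function of $z$ alone. This expression is at least $-\sum_j\max(0,p_j(z))$. Equality holds exactly when $v$ is compatible with $z$ and $a=\ell_v(z)$, which is feasible for $v=v(z)$. Every other compatible pattern has more ones and is listed earlier, so its basis vector is lexicographically greater. The least minimizer thus has $P$-component $f(z)$ and surcharge 1. □

REMARK. For $g=0$ the proof also describes what happens when ties are broken arbitrarily.

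(i) The improvement $f_1$ is unique. Every improvement $f_2$ of $f_1$ has surcharge 1 and $P$-component $\ell_v(z)$, where $v$ is compatible with $z$ and may depend on the whole state.

(ii) The added state coordinates come only from the two uses of the operation $P\mapsto P^+$. They record past values of $z,e,a$ and of the coordinates $b_j$ of Lemma 3.3, and the latter vanish under $f_2$. So if $f_2$ is used at times $t-2$ and $t-1$, the whole state at time $t$ is determined by $z_{t-2}$ and the patterns chosen at those two times.

**4. Nonexistence of a fourth improvement.** In this section no rule for ties is imposed. The first proposition uses the device, taken from [7], of choosing the best among all improvements.

PROPOSITION 4.1. *Every LQ process has successive Borel improvements $f_1,f_2,f_3$ of $f_0=0$. The map $f_1$ is unique and continuous.*

PROOF. The loss $J(f_0)$ is convex and continuous, so $Q_{f_0}$ is continuous and strictly convex in $a$. Hence $f_1$ is unique and continuous. Then $Q_{f_1}$ is continuous, and its minimizers form a closed set $\Gamma\subset S\times A$ with nonempty sections.

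By [2, Proposition 7.33], the minimum of a lower semicontinuous function over the sections of such a set is lower semicontinuous and is attained by a Borel selector. Therefore the contraction $u\mapsto\min_{a\in\Gamma_s}[c(s,a)+\beta u(F(s,a))]$ has a lower semicontinuous fixed point, which equals $J(f_2)$ for a Borel selector $f_2$ of $\Gamma$. Now $Q_{f_2}$ is lower semicontinuous, and the same proposition gives $f_3$. □

**THEOREM 4.1.** *There is an LQ process with strictly convex cost in which $f_0=0$ has no sequence of four successive improvements, measurable or not.*

PROOF. Let $P$ have states $(z_1,\dots,z_5)$, cost $a_1^2+a_2^2+2\beta^{-3}a_3^2$, and motion
$$z_1'=0,\quad z_2'=\frac{3z_1+a_1}{4},\quad z_3'=\frac{2z_2-a_2+1}{3},\quad z_4'=z_3,\quad z_5'=z_4 .$$
Take the extension given by Theorem 3.1 for $f(z)=(0,0,1[z_5>\frac12])$ and $g=0$, using the single test $p_1=z_5-\frac12$. Denote its cost by $\tilde c$, its actions by $\alpha$, and its unique costless action at $s$ by $f^*(s)$. By Lemma 2.1 it suffices to treat this process.

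Let $f_2$ be any second improvement. By part (i) of the Remark it has $a_1=a_2=0$ and surcharge 1. Its coordinate $a_3$ is 1 if $z_5>\frac12$, is 0 if $z_5<\frac12$, and is 0 or 1 if $z_5=\frac12$. Put $Q=Q_{f_2}-\beta/(1-\beta)$.

Let $S_x$ be the set of states with $z=(0,x,\frac13,\frac13,\frac13)$. The value $z_3'$ occupies the fifth coordinate at time 3. So for $s\in S_x$ and an action $\alpha$ with $P$-component $a$,
$$Q(s,\alpha)\ge\tilde c(s,\alpha)+2\cdot1[a_2<2x-\tfrac12],\tag{4.1}$$
with equality if $a_1=0$ and $a_2\ne2x-\frac12$.

For $\frac12\le x\le\frac34$, let $\alpha_x$ be the action with $P$-component $(0,2x-\frac12,0)$ and zero surcharge. Use it at $s\in S_x$ and then follow $f_2$. At time 1 we have $z=(0,0,\frac12,\frac13,\frac13)$, and there is no tie at times 1 and 2. By part (ii) of the Remark, the state $s^*$ reached at time 3 depends neither on $x$ nor on $s$. If $\chi\in\{0,1\}$ is the coordinate $a_3$ of $f_2(s^*)$, then
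$$Q(s,\alpha_x)=(2x-\tfrac12)^2+2\chi.\tag{4.2}$$

Suppose $\chi=1$, and take $s\in S_{1/2}$. Letting $a_2$ decrease to $\frac12$ shows that $\inf_\alpha Q(s,\alpha)=\frac14$. By (4.1) only $\alpha_{1/2}$ could attain this value, and by (4.2) it does not. Hence $f_2$ has no improvement.

Suppose $\chi=0$, and let $f_3$ be an improvement of $f_2$. On $S_{3/4}$, (4.1) and (4.2) force $a_2=1$. Thus $J(f_3)\ge1$ on $S_{3/4}$.

On $S_x$ with $x>\frac34$, (4.1) and its equality case force $f_3=f^*$. The next state then lies in the set where $z_1=z_2=0$ and none of $z_3,z_4,z_5$ equals $\frac12$. This set is invariant under $f^*$, and on it
$$Q(s,\alpha)\ge\tilde c(s,\alpha)+2\beta^{-2}1[z_4>\tfrac12]+2\beta^{-1}1[z_3>\tfrac12],$$
with equality at $f^*(s)$. So $f_3=f^*$ there too. It follows that $J(f_3)=0$ on $S_x$ for $x>\frac34$.

Finally take a state with $z=(1,0,\frac13,\frac13,\frac13)$. The action with $P$-component $(\varepsilon,0,0)$ and zero surcharge leads into $S_{(3+\varepsilon)/4}$. For $\varepsilon>0$ it gives $Q_{f_3}=\varepsilon^2$, so the infimum of $Q_{f_3}$ is 0. Only the costless action could attain 0, but that action leads into $S_{3/4}$ and gives $Q_{f_3}\ge\beta$. Hence $f_3$ has no improvement. □

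**5. The third improvement.** We return to the lexicographic rule. The second policy will operate a counter machine, and the third will search for an input on which the machine never halts. All such inputs must have exactly the same loss, so we store the counters as rotations.

Let $\cos\theta=\frac35$, $\sin\theta=\frac45$ and $\lambda_n=\cos n\theta$ for $n\ge0$. The number $(3+4i)/5$ is not an algebraic integer, so $\theta/\pi$ is irrational. Thus $(\lambda_n)$ is a computable sequence of rationals, dense in $[-1,1]$, and $\lambda_n=1$ only for $n=0$.

Define intervals $I_\tau=(l_\tau,r_\tau]$ for finite sequences $\tau$ of natural numbers. Start with $I_\emptyset=(\lambda_1,\lambda_0]=(\frac35,1]$. Put $r_{\tau0}=r_\tau$, and let $l_{\tau i}=r_{\tau(i+1)}$ be the first $\lambda_n$ in $(l_\tau,(l_\tau+r_{\tau i})/2)$. Then $I_{\tau0},I_{\tau1},\dots$ partition $I_\tau$ from right to left, and their closures lie in $I_\tau$.

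Each $y\in I_\emptyset$ therefore has an *address* $\nu(y)\in\mathcal N$. The points with a given address form a nonempty compact interval, and lexicographically smaller addresses lie further to the right.

By a *machine* we mean a finite program acting on finitely many counters, initially zero, with a fixed input $x$ in a cube. An instruction may increase a counter, decrease a positive counter, test a counter for zero, or halt. It may also test whether $x_i>\lambda_n$, where $n$ is the content of a specified counter. Such register machines can carry out every algorithm relative to these tests [5, Chapter 9].

LEMMA 5.1. *Let $E\subset[0,1]^d$ be $\Sigma^1_1$. There is a machine with input $(z,y)\in[0,1]^{d+1}$ such that, for each $z$, the set $Y(z)$ of those $y$ on which it never halts has a greatest element. This element exceeds $\frac35$ if and only if $z\in E$.*

PROOF. Take an effectively open $O$ such that $z\in E$ if and only if $(z,\nu)\notin O$ for some $\nu\in\mathcal N$. If $y\le\lambda_1$, the machine loops forever. Otherwise it searches for a set $(B\cap Z)\times[\tau]$ in the enumeration of $O$, and for indices $n_i,n_i'$, such that
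$$y\in I_\tau,\qquad \lambda_{n_i}<z_i\le\lambda_{n_i'}\quad(i\le d),\qquad\prod_i[\lambda_{n_i},\lambda_{n_i'}]\subset B.$$
It halts when it finds them. By the density of the $\lambda_n$,
$$Y(z)=[0,\tfrac35]\cup\{y\in I_\emptyset:(z,\nu(y))\notin O\}.$$
The second set is nonempty exactly when $z\in E$. In that case the closed set $\{\nu:(z,\nu)\notin O\}$ has a lexicographically least member. The right endpoint of the interval with this address is the greatest element of $Y(z)$. □

LEMMA 5.2. *Let $P$ be plain and let $E\subset Z$ be $\Sigma^1_1$. Then $(0,\delta1_E)$ is rigidly produced over $P$ at step 3, and one coordinate of $f_3$ equals $1_E(z)$.*

PROOF. Take the machine of Lemma 5.1. Arrange that it has a single halting instruction, and a different starting instruction to which it never returns. Represent a configuration with input $x=(z,y)$ by a point of a cube $U$ with the following coordinates:

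- $x_i$ and $\bar x_i=(1-x_i^2)^{1/2}$ for each input coordinate, with $\bar y$ listed first;
- the four numbers $(1\pm\cos n\theta)/2$, $(1\pm\sin n\theta)/2$ for each counter, where $n$ is its content;
- a standard basis vector indicating the current instruction.

All configurations have the same squared norm $\omega_0$. Put $\omega(w)=\|w\|^2+w_{\rm halt}^2$. It equals $\omega_0+1$ on halted configurations and $\omega_0$ on all other configurations.

The current instruction and the outcome of its test are determined by the signs of finitely many affine functions of the configuration. Given these signs, the next configuration is an affine function of the present one, since a counter changes by a rotation through $\pm\theta$. A halted configuration is its own successor. Use the zero map on sign patterns which no configuration has, and apply $\sigma$ to each coordinate. This gives a piecewise affine map $R:U\to U$ which advances the machine, and whose coordinate for the starting instruction vanishes identically.

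Let $P_1$ be the plain extension of $P$ with states $(z,u)\in Z\times U$, actions $(w,b,a)\in U\times[0,1]\times A$, motion $u'=w$, and cost $\omega(w)+\delta b^2+c(a)$. Let $\Gamma$ be the set of state-action pairs such that

- $a=0$;
- $w$ is the starting configuration for the input $(z,y)$, for some $y$;
- $b=1[y>\frac35]$.

Since $y$ is a coordinate of $w$, the set $\Gamma$ is described by the signs of finitely many quadratics. Put
$$f(z,u)=(R(u),0,0),\qquad h=W1_{\Gamma^c}+\delta(1-b)^2.$$
By Theorem 3.1 the pair $(f,\beta^{-1}h(\xi))$ is rigidly produced over $P_1^+$ at step 2, so Lemma 3.1 applies.

The point $R(u)$ is never a starting configuration. Hence $h=W+\delta$ along every trajectory of $f$, and $V(z,u)=\Psi(u)+\text{const}$, where
$$\Psi(u)=\sum_{t\ge0}\beta^t\omega(R^{t+1}u).$$
Step 3 therefore minimizes
$$c(a)+\omega(w)+\delta b^2+\delta(1-b)^2+\beta\Psi(w)+W1_{\Gamma^c}.$$
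All terms but the last are bounded independently of $W$, and $\Gamma$ has nonempty sections. For large $W$, only actions in $\Gamma$ need be considered. On $\Gamma$ the expression is a constant plus a nonnegative term which vanishes exactly when the machine never halts.

The minimizers thus correspond to the points $y\in Y(z)$. Since $\bar y$ is listed first, the least minimizer exists and corresponds to $\max Y(z)$. It has $a=0$ and $b=1_E(z)$, and its surcharge over $P$ is $\omega_0+\delta1_E(z)$. □

**6. The projective level of the improved policies.** Each further improvement adds one real quantifier.

LEMMA 6.1. *Let $k\ge2$, let $P$ be plain, and let $E\subset Z$ be $\Sigma^1_k$. Then $(0,\delta1_E)$ is produced over $P$ at step $k+2$, with surcharge exactly $\delta1_E(z)$. For $k=2$ it is produced rigidly.*

PROOF. Write $E$ as the projection of a $\Pi^1_{k-1}$ set $D_0\subset Z\times\mathcal N$. For $k=2$, choose $D_0$ with at most one point in each section. Let
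$$D=\{(z,y):y\in I_\emptyset,\ (z,\nu(y))\in D_0\}.$$
The last condition says that every $\nu$ with $y\in\bigcap_nI_{\nu|n}$ satisfies $(z,\nu)\in D_0$. So $D$ is $\Pi^1_{k-1}$, and its projection is $E$. For $k=2$ its sections are compact.

Form $P_1$ by adding action coordinates $(\bar y,y)$ with cost $\delta(\bar y^2+y^2)$ and no effect on the motion. Let $\Gamma$ be the set of state-action pairs with
$$a=0,\qquad\bar y^2+y^2=1,\qquad(z,y)\in D,$$
and put $h=2\delta1_{\Gamma^c}$. The set $\Gamma^c$ is $\Sigma^1_{k-1}$. By Lemma 5.2 when $k=2$, and by induction otherwise, $(0,\beta^{-1}h(\xi))$ is produced over $P_1^+$ at step $k+1$.

At the zero action $h=2\delta$, so $V$ in Lemma 3.1 is constant. Step $k+2$ therefore minimizes
$$c(a)+\delta(\bar y^2+y^2)+2\delta1_{\Gamma^c}.$$
If $z\in E$, the minimizers form the section $\Gamma_z$, and all have $a=0$ and surcharge $\delta$. If $z\notin E$, the only minimizer is zero. So every run can be continued, and the new loss does not depend on the choices. For $k=2$ the set of minimizers is compact and has a least element. □

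**THEOREM 6.1.** *Let $k\ge1$ and let $E\subset[0,1]^d$ be $\Sigma^1_k$. From $\beta$ and a $\Sigma^1_k$ definition of $E$ one can compute a regular LQ process, with strictly convex cost and an affine optimal policy $f^*$, in which every run has the following properties. Here $z$ denotes the first $d$ coordinates of $s$.*

(a) *$J(f_{k+2})(s)-J^*(s)=1_E(z)+\text{const}$.*

(b) *If $k=1$, one coordinate of $f_3(s)$ equals $1_E(z)$. If $k\ge2$, then $f_{k+2}(s)\ne f^*(s)$ if and only if $z\in E$.*

(c) *$f_n=f^*$ for all $n\ge k+3$.*

*If $k\le2$, the process is rigid.*

PROOF. Let $P$ have state space $[0,1]^d$, no action coordinates, and motion $z'=0$. Apply Lemma 5.2 or Lemma 6.1 with $\delta=1$. The cost of the extension has the form (2.1) and coincides with the surcharge, which gives (b). Since $z=0$ from time 1 on, (a) follows.

For the same reason $Q_{f_{k+2}}$ is the cost plus a constant, and its only minimizer is $f^*$. As $J(f^*)=0$, the same holds at all later steps. This proves (c) and the assertions of regularity and rigidity. Lemma 2.1 makes the cost strictly convex. All the constructions are effective, since each constant required to be large or small has a computable bound. □

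We next show that the hierarchy cannot be climbed faster.

**THEOREM 6.2.** (a) *Every LQ process is rigid up to step 2, with $f_1$ continuous and $f_2$ Borel. If it is rigid up to step 3, then $f_3$ is universally measurable.*

(b) *In a regular LQ process, $J(f_n)$ is $\mathbf\Delta^1_{n-1}$-measurable for every $n\ge2$.*

(c) *For every $n\ge3$ there is a regular LQ process with strictly convex cost in which neither $J(f_n)$ nor any possible $f_n$ is $\mathbf\Delta^1_{n-2}$-measurable. For $n=3,4$ it is rigid. In particular, $f_3$ need not be Borel.*

PROOF. By Proposition 4.1, $f_1$ and $Q_{f_1}$ are continuous. The least minimizer of $Q_{f_1}$ is Borel by [6, Lemmas 4.3 and 4.5]. Hence $f_2$ and $J(f_2)$ are Borel.

Suppose $J(f_n)$ is $\mathbf\Delta^1_k$-measurable, and write $Q=Q_{f_n}$. Put $\psi_0(s)=\inf_aQ(s,a)$ and
$$\psi_i(s,x,b_1,\dots,b_{i-1})=\inf\{a_i:\ a\in A,\ Q(s,a)\le x,\ a_j=b_j\text{ for }j<i\},$$
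with $\inf\emptyset=1$. The strict lower level sets of these functions are $\mathbf\Sigma^1_k$. So the functions are $\mathbf\Delta^1_{k+1}$-measurable, and universally measurable if $k=1$. The same is then true of the map $\mu$ defined by
$$\mu_i(s)=\psi_i\big(s,\psi_0(s),\mu_1(s),\dots,\mu_{i-1}(s)\big).$$
A least minimizer exists at $s$ exactly when $Q(s,\mu(s))=\psi_0(s)$, and it then equals $\mu(s)$. Taking $n=2$ and $k=1$ completes (a).

It also follows that the set of pairs $(s,a)$ which a run may use at step $n+1$ is $\mathbf\Delta^1_{k+1}$. Consider a trajectory from $s$ which uses only such pairs and takes equal actions at equal states. In a regular process its choices extend to a possible $f_{n+1}$, so its discounted cost is $J(f_{n+1})(s)$. Thus $J(f_{n+1})(s)=x$ if and only if such a trajectory with discounted cost $x$ exists. The graph of $J(f_{n+1})$ is therefore $\mathbf\Sigma^1_{k+1}$, and (b) follows by induction.

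For (c), apply Theorem 6.1 to a $\Sigma^1_{n-2}$ set which is not in $\mathbf\Delta^1_{n-2}$. □

We end with consequences for the routine as an algorithm. Part (b) below concerns the stopping test of [6, Theorem 5.1(b)].

COROLLARY 6.1. *The following hold for LQ processes with strictly convex cost.*

(a) *In some rigid process, one coordinate of $f_3$ takes only the values 0 and 1, and the set of rational states at which it equals 1 is $\Sigma^1_1$-complete.*

(b) *For each $n\ge4$, deciding whether a given regular process has $f_n=f_{n+1}$ is $\Pi^1_{n-2}$-hard.*

(c) *There is a specific rigid process for which ZFC, if consistent, neither proves nor refutes that $f_4$ is Lebesgue measurable.*

PROOF. For (a), apply Theorem 6.1 to $E=\{1/(j+1):j\in H\}$, where $H\subset\mathbb N$ is $\Sigma^1_1$-complete.

For (b), let $H\subset\mathbb N$ be $\Pi^1_{n-2}$. Put $E_j=\emptyset$ if $j\in H$, and $E_j=[0,1]$ otherwise. A $\Sigma^1_{n-2}$ definition of $E_j$ is computable from $j$. By Theorem 6.1(b) and (c), the corresponding process has $f_n=f_{n+1}$ exactly when $j\in H$, whatever the run.

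For (c), let $E\subset[0,1]^2$ be the canonical well-ordering of the constructible reals of $[0,1]$. This set is $\Sigma^1_2$, and it is not Lebesgue measurable if every set is constructible [11, Chapter 25]. In that case $f_4$ is not measurable, by Theorem 6.1(b). In the forcing extension which collapses $\omega_1$ of the constructible universe, $E$ is countable. There $f_4$ agrees with the affine map $f^*$ outside a null set. □

#### REFERENCES

[1] AMBAINIS, A. and WATROUS, J. (2002). Two-way finite automata with quantum and classical states. *Theoret. Comput. Sci.* **287** 299–311.

[2] BERTSEKAS, D. P. and SHREVE, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, New York.

[3] BLACKWELL, D., FREEDMAN, D. and ORKIN, M. (1974). The optimal reward operator in dynamic programming. *Ann. Probab.* **2** 926–941.

[4] BOLTE, J., LÊ, T., PAUWELS, E. and VAITER, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

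[5] CUTLAND, N. (1980). *Computability.* Cambridge Univ. Press.

[6] FURUKAWA, N. (1972). Markovian decision processes with compact action spaces. *Ann. Math. Statist.* **43** 1612–1622.

[7] GRANZOTTO, M., LINDAMULAGE DE SILVA, O., POSTOYAN, R., NEŠIĆ, D. and JIANG, Z.-P. (2022). Policy iteration: for want of recursive feasibility, all is not lost. arXiv:2210.14459.

[8] HANSON, J. E. (2025). Any function I can actually write down is measurable, right? arXiv:2501.02693.

[9] HEWER, G. A. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automat. Control* **16** 382–384.

[10] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

[11] JECH, T. (2003). *Set Theory* (3rd ed.). Springer, Berlin.

[12] JEROSLOW, R. G. (1985). The polynomial hierarchy and a simple model for competitive analysis. *Math. Programming* **32** 146–164.

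[13] KOIRAN, P., COSNARD, M. and GARZON, M. (1994). Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* **132** 113–128.

[14] LÖFBERG, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

[15] MAITRA, A. (1968). Discounted dynamic programming on compact metric spaces. *Sankhyā Ser. A* **30** 211–216.

[16] MOSCHOVAKIS, Y. N. (2009). *Descriptive Set Theory* (2nd ed.). Amer. Math. Soc., Providence.

[17] YU, H. and BERTSEKAS, D. P. (2015). A mixed value and policy iteration method for stochastic control with universally measurable policies. *Math. Oper. Res.* **40** 926–968.
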